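\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A coupling proof of the optimal continuity bound for conditional
entropy of classical--quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde [arXiv:1909.01755] proved that the entropy of a $d$-dimensional quantum
system, conditioned on a classical system, changes by at most
$\varepsilon\log_{2}(d-1)+h_{2}(\varepsilon)$ between states within normalized
trace distance $\varepsilon\leq1-1/d$, and that this bound is optimal. This
note gives a short proof that does not assume the classical bound of Alhejji
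and Smith. After a measurement, one outcome is written as a random function of
the conditioning variable and is coupled to the other. The bound then follows
from one use of classical data processing and one use of Fano's inequality.
The same proof covers a countable conditioning alphabet.
\end{abstract}

Let $p_{XY}$ and $q_{XY}$ be probability distributions on a finite set
$\mathcal{X}\times\mathcal{Y}$ whose total variation distance
$\frac{1}{2}\Vert p_{XY}-q_{XY}\Vert_{1}$ is at most
$\varepsilon\in(0,1-1/|\mathcal{Y}|]$. Alhejji and Smith \cite{AS20} showed
that their conditional Shannon entropies obey the optimal bound
\begin{equation}
\left\vert H(Y|X)_{p}-H(Y|X)_{q}\right\vert
\leq\varepsilon\log_{2}(|\mathcal{Y}|-1)+h_{2}(\varepsilon),
\label{eq:AS}
\end{equation}
with $h_{2}(t):=-t\log_{2}t-(1-t)\log_{2}(1-t)$. Their proof reorders the two
distributions and then moves probability mass, block by block and in several
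cases, until one of the conditional entropies vanishes. Wilde \cite{W20}
replaced $Y$ by a quantum system, reducing that case to \eqref{eq:AS} by
conditional dephasing. Like the earlier bounds of \cite{AF04,Win16}, these
results do not depend on the size of the conditioning system, which makes them
useful for channel capacities and entanglement measures
\cite{LS09,Win16,W20}.

For a quantum conditioning system, the optimal bound was obtained first for
states with equal marginals on that system \cite{BLT25,ABD25}, and then in
general by Berta, Costa Rico, Kossmann, Lami, and Zeiss \cite{BCKLZ26}.
Proposition~2.1 of the latter paper contains Wilde's theorem, and its
Appendix~A reproves \eqref{eq:AS}. That argument, which linearizes the entropy
at a specially chosen comparison state, appears to be the simplest previous
proof. Both it and the method of \cite{AS20} have been extended to certain
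R\'{e}nyi entropies \cite{CL26,JD20}.

Without conditioning there is a much older and very short proof: couple the
two random variables so that they differ with probability at most
$\varepsilon$, and apply Fano's inequality. It appears in \cite{Z07} and in
\cite[Theorem~3.8]{Petz08}, where it is credited to Csisz\'{a}r; see also
\cite{Sas13} and \cite[Lemma~1]{Win16}. The obvious conditional version does
not work. If $(X,Y)$ and $(X',Y')$ are coupled in this way, then $Y$ is a good
guess for $Y'$, but this only compares $H(Y'|X')$ with $H(Y|X')$, which can
exceed $H(Y|X)$.

The observation of this note is that a different guess does work. Write
$Y=F(X)$ for a random function $F$ independent of $X$, and guess $F(X')$. Such
a representation of $Y$ is standard: it is the functional representation lemma
\cite[Appendix~B]{EK11}. With this guess, the old argument proves Wilde's
theorem in full, and \eqref{eq:AS} is the special case of diagonal states.

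We need the chain rule and the data-processing inequality for classical mutual
information \cite[Chapter~2]{CT06}. These say that
$I(U;VW)=I(U;V)+I(U;W|V)$, and that $I(U;W)\leq I(U;V)$ for a Markov chain
$U\rightarrow V\rightarrow W$. The other ingredients are the three textbook
facts already used in the unconditional proof.

\begin{itemize}
\item \emph{Measurement} \cite[Chapters~9 and 11]{NC00}. When a state is
measured in an orthonormal basis, the entropy of the outcome is at least the
von Neumann entropy of the state, with equality for an eigenbasis. When the
same measurement is made on two states, the total variation distance of the
outcome distributions is at most the normalized trace distance of the states.

\item \emph{Coupling.} Distributions $p$ and $q$ at total variation distance
$t$ are the laws of two random variables that differ with probability $t$.
(Put mass $\min\{p,q\}$ on the diagonal and pair the remaining mass
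arbitrarily.)

\item \emph{Fano's inequality} \cite[Chapter~2]{CT06}. If $V$ takes values in
a set of size $d\geq2$, and some function of $W$ differs from $V$ with
probability $t\leq\varepsilon\leq1-1/d$, then
$H(V|W)\leq\varepsilon\log_{2}(d-1)+h_{2}(\varepsilon)$. (With $E$ the
indicator of an error, $H(V|W)\leq H(V|WE)+H(E)\leq t\log_{2}(d-1)+h_{2}(t)$,
and the last expression increases on $[0,1-1/d]$.)
\end{itemize}

\begin{proposition}[Wilde \cite{W20}]
\label{prop:main}
Let $\mathcal{X}$ be a finite alphabet, let $B$ have finite dimension
$d_{B}\geq2$, and let $\varepsilon\in(0,1-1/d_{B}]$. Consider
classical--quantum states
\begin{equation}
\rho_{XB}=\sum_{x\in\mathcal{X}}r(x)|x\rangle\langle x|_{X}\otimes\rho_{B}^{x},
\qquad
\sigma_{XB}=\sum_{x\in\mathcal{X}}s(x)|x\rangle\langle x|_{X}\otimes\sigma_{B}^{x},
\label{eq:states}
\end{equation}
with conditional entropies $H(B|X)_{\rho}:=\sum_{x}r(x)H(\rho_{B}^{x})$ and
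$H(B|X)_{\sigma}:=\sum_{x}s(x)H(\sigma_{B}^{x})$. If
$\frac{1}{2}\Vert\rho_{XB}-\sigma_{XB}\Vert_{1}\leq\varepsilon$, then
\begin{equation}
\left\vert H(B|X)_{\rho}-H(B|X)_{\sigma}\right\vert
\leq\varepsilon\log_{2}(d_{B}-1)+h_{2}(\varepsilon).
\label{eq:main}
\end{equation}
For each such $d_{B}$ and $\varepsilon$, some pair of states attains equality.
\end{proposition}

\begin{proof}
By symmetry, it suffices to bound $H(B|X)_{\sigma}-H(B|X)_{\rho}$. As in
\cite{W20}, read the classical value $x$ and then measure $B$ in an eigenbasis
of $\rho_{B}^{x}$. Call the outcome $(X,Y)$ if the state is $\rho$, and
$(X',Y')$ if it is $\sigma$. The two outcome distributions are within total
variation distance $\varepsilon$, and
\begin{equation}
H(B|X)_{\sigma}-H(B|X)_{\rho}\leq H(Y'|X')-H(Y|X).
\label{eq:measure}
\end{equation}

Generate both outcomes together as follows. Independently for each $x$, let
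$F(x)$ be the result of measuring $\rho_{B}^{x}$ in its chosen eigenbasis.
Draw $X\sim r$ independently of the table $F=(F(x))_{x\in\mathcal{X}}$, and
set $Y=F(X)$. Finally, draw $(X',Y')$ from $(X,Y)$ alone, according to a
coupling under which the two pairs differ with probability at most
$\varepsilon$.

Since $F\rightarrow(X,Y)\rightarrow(X',Y')$ is a Markov chain, the chain rule
and data processing give
\begin{equation}
I(F;Y'|X')\leq I(F;X'Y')\leq I(F;XY)=I(F;Y|X)=H(Y|X).
\label{eq:dp}
\end{equation}
The two equalities hold because $F$ is independent of $X$ and because
$Y=F(X)$, respectively. The left-hand side equals $H(Y'|X')-H(Y'|X'F)$, so
\begin{equation}
H(Y'|X')-H(Y|X)\leq H(Y'|X'F)
\leq\varepsilon\log_{2}(d_{B}-1)+h_{2}(\varepsilon).
\label{eq:fano}
\end{equation}
The last step is Fano's inequality for the guess $F(X')$, which equals $Y'$
whenever $(X',Y')=(X,Y)$. Together with \eqref{eq:measure}, this proves
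\eqref{eq:main}.

Equality holds for the usual example \cite{AS20}. Let $r$ and $s$ be
concentrated on the same letter $x$, and take
$\rho_{B}^{x}=\operatorname{diag}(1,0,\ldots,0)$ and
$\sigma_{B}^{x}=\operatorname{diag}(1-\varepsilon,\frac{\varepsilon}{d_{B}-1},
\ldots,\frac{\varepsilon}{d_{B}-1})$. The normalized trace distance is
$\varepsilon$, and the conditional entropies are $0$ and
$\varepsilon\log_{2}(d_{B}-1)+h_{2}(\varepsilon)$.
\end{proof}

\bigskip

For comparison, the proof in \cite{BCKLZ26}, specialized to the states in
\eqref{eq:states}, starts from the comparison state with blocks
\begin{equation}
\tau_{B}^{x}=(1-\varepsilon)\rho_{B}^{x}
+\frac{\varepsilon}{d_{B}-1}\left(I_{B}-\rho_{B}^{x}\right).
\end{equation}
It expands the entropy difference into a linear term and three relative
entropies, and discards two of the latter by data processing. Upper and lower
bounds on $\tau$, with trace-norm duality, bound the linear term by
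$\varepsilon\log_{2}[(d_{B}-1)(1-\varepsilon)/\varepsilon]$. A third bound on
$\tau$ shows that the remaining relative entropy is at most
$-\log_{2}(1-\varepsilon)$, and the two estimates add up to the right-hand
side of \eqref{eq:main}. The classical version \cite[Appendix~A]{BCKLZ26} has
the same steps. The proof above keeps a single use of data processing, but it
needs no comparison state, no expansion, and none of these estimates. The
form of the bound does not have to be built into the argument, since it is
read off from Fano's inequality in the last step. All that is added to the
unconditional proof is the table $F$ and the line \eqref{eq:dp}; when
$|\mathcal{X}|=1$, we have $F=Y$ and recover that proof.

Wilde draws two consequences from Proposition~\ref{prop:main}. The first is a
continuity bound for entanglement of formation \cite[Corollary~2]{W20}, whose
derivation is unaffected by the present argument. The second is the extension
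to a countable alphabet \cite[Corollary~3]{W20}, obtained there by
finite-dimensional approximation. The proof above applies to it directly.

\begin{corollary}[Wilde \cite{W20}]
Proposition~\ref{prop:main} remains true for countably infinite $\mathcal{X}$,
with $2\leq d_{B}<\infty$, $\varepsilon\in(0,1-1/d_{B}]$, and the conditional
entropies defined by the same sums.
\end{corollary}

\begin{proof}
The measurement acts block by block and the coupling is built as before. The
table $F$ now takes values in $\{1,\ldots,d_{B}\}^{\mathcal{X}}$, which is a
standard Borel space. The chain rule and data processing hold for random
variables in such spaces \cite[Chapter~3]{PW25}, and so \eqref{eq:dp} holds.
The conditional entropies of $Y$ and $Y'$ all lie in $[0,\log_{2}d_{B}]$, so
they may be subtracted as before. Finally,
$H(Y'|X'F)\leq H(Y'|F(X'))$, and Fano's inequality for the finite-valued
variables $Y'$ and $F(X')$ gives \eqref{eq:fano}.
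\end{proof}

\bigskip

The argument relies on the conditioning system being classical, both to choose
the measurement and to evaluate one table at the two points $X$ and $X'$. It
therefore does not reach the bounds with a quantum conditioning system that
were asked for in \cite{W20} and proved in \cite{BCKLZ26}. The authors of
\cite{BCKLZ26} suggest looking for a formulation in terms of quantum
couplings. The proof given here points to a concrete form of that question: is
there a substitute for the table $F$ that derives their bound from data
processing and the quantum Fano inequality?

\begin{thebibliography}{99}

\bibitem{AS20}
Mohammad~A. Alhejji and Graeme Smith.
\newblock A tight uniform continuity bound for equivocation.
\newblock In {\em 2020 IEEE International Symposium on Information Theory},
  pages 2270--2274, 2020.
\newblock arXiv:1909.00787.

\bibitem{W20}
Mark~M. Wilde.
\newblock Optimal uniform continuity bound for conditional entropy of
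  classical--quantum states.
\newblock {\em Quantum Information Processing}, 19:61, 2020.
\newblock arXiv:1909.01755.

\bibitem{AF04}
Robert Alicki and Mark Fannes.
\newblock Continuity of quantum conditional information.
\newblock {\em Journal of Physics A}, 37(5):L55--L57, 2004.
\newblock arXiv:quant-ph/0312081.

\bibitem{Win16}
Andreas Winter.
\newblock Tight uniform continuity bounds for quantum entropies: conditional
  entropy, relative entropy distance and energy constraints.
\newblock {\em Communications in Mathematical Physics}, 347(1):291--313, 2016.
\newblock arXiv:1507.07775.

\bibitem{LS09}
Debbie Leung and Graeme Smith.
\newblock Continuity of quantum channel capacities.
\newblock {\em Communications in Mathematical Physics}, 292(1):201--215, 2009.

\bibitem{BLT25}
Mario Berta, Ludovico Lami, and Marco Tomamichel.
\newblock Continuity of entropies via integral representations.
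\newblock {\em IEEE Transactions on Information Theory}, 71:1896--1908, 2025.
\newblock arXiv:2408.15226.

\bibitem{ABD25}
Koenraad M.~R. Audenaert, Bjarne Bergh, Nilanjana Datta, Michael~G. Jabbour,
  \'{A}ngela Capel, and Paul Gondolf.
\newblock Continuity bounds for quantum entropies arising from a fundamental
  entropic inequality.
\newblock {\em IEEE Transactions on Information Theory}, 71:7029--7038, 2025.

\bibitem{BCKLZ26}
Mario Berta, Pablo Costa~Rico, Gereon Kossmann, Ludovico Lami, and Julius~A.
  Zeiss.
\newblock Sharp continuity of quantum conditional entropy.
\newblock July 2026.
\newblock arXiv:2607.24687.

\bibitem{CL26}
Hao-Chung Cheng and Po-Chieh Liu.
\newblock Sharp continuity of {Petz} and sandwiched {R\'{e}nyi} conditional
  entropies.
\newblock August 2026.
\newblock arXiv:2608.04947.

\bibitem{JD20}
Michael~G. Jabbour and Nilanjana Datta.
\newblock A tight uniform continuity bound for the {Arimoto--R\'{e}nyi}
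  conditional entropy and its extension to classical-quantum states.
\newblock July 2020.
\newblock arXiv:2007.05049.

\bibitem{Z07}
Zhengmin Zhang.
\newblock Estimating mutual information via {Kolmogorov} distance.
\newblock {\em IEEE Transactions on Information Theory}, 53(9):3280--3282,
  2007.

\bibitem{Petz08}
D\'{e}nes Petz.
\newblock {\em Quantum Information Theory and Quantum Statistics}.
\newblock Springer, 2008.

\bibitem{Sas13}
Igal Sason.
\newblock Entropy bounds for discrete random variables via maximal coupling.
\newblock {\em IEEE Transactions on Information Theory}, 59(11):7118--7131,
  2013.
\newblock arXiv:1209.5259.

\bibitem{EK11}
Abbas El~Gamal and Young-Han Kim.
\newblock {\em Network Information Theory}.
\newblock Cambridge University Press, 2011.

\bibitem{CT06}
Thomas~M. Cover and Joy~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

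\bibitem{NC00}
Michael~A. Nielsen and Isaac~L. Chuang.
\newblock {\em Quantum Computation and Quantum Information}.
\newblock Cambridge University Press, 2000.

\bibitem{PW25}
Yury Polyanskiy and Yihong Wu.
\newblock {\em Information Theory: From Coding to Learning}.
\newblock Cambridge University Press, 2025.

\end{thebibliography}

\end{document}
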